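# MLP Layers Stabilize Eigendirections of Causal Attention by a Parity Law

Claude

*Autonomous unpublished manuscript*

## Abstract

An MLP composed with causal attention can place a stable cluster at any direction that is not an eigenvector of the value matrix. We determine what it can do at the eigenvectors. Assume that the eigenvalues are distinct, and divide the other real eigenvalues by the one in question. A bias-free MLP can hold $L$ tokens at that eigendirection with exponential stability if and only if no ratio lies in $\{1,\dots,L\}$ and each of the intervals $(1,2),\dots,(L-1,L)$ contains an even number of ratios. The obstruction holds at every width and depth, and for every Lipschitz activation. Conversely, a single GELU layer whose width equals the embedding dimension $d$ attains the bound at all eigendirections at once, for all queries and keys. For a Gaussian value matrix of large even dimension, the expected number of eigenlines that can be stabilized for every context length is asymptotic to $(1-\log 2)\sqrt{2d/\pi}$. Attention alone stabilizes at most one.

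## 1 Introduction

Continuous-depth models describe the tokens of a Transformer as interacting particles on a sphere (Geshkovski et al., 2025). Under a causal mask, attention alone moves the first token toward the leading eigenspace of the value matrix $V$ (Karagodin et al., 2024). The other eigendirections give synchronized equilibria, but these are unstable.

The paper *MLP Layers Refine and Expand Clusters in Causal Attention Dynamics* (Anonymous, 2026) composes this flow with an MLP. Its Theorem 4.2 turns any prescribed non-eigendirection into a sink for every prefix length. That construction divides by the attention residual, which vanishes at eigendirections. The authors note that eigendirections remain equilibria and that the MLP can alter their stability, but they do not determine how.

We ask: **which eigendirections can an MLP turn into clusters, and how many tokens can each one hold?** The difficulty is that the MLP receives the same input, zero, at every eigendirection and every token position. A single Jacobian must therefore serve them all, however large the network is.

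**Our main contributions.** We attach an explicit *capacity* $L_*(s)\in\{0,1,\dots,\infty\}$ to each eigendirection $s$ and prove the following.

- **A parity obstruction for every architecture.** No locally Lipschitz MLP vanishing at zero makes a cluster of more than $L_*(s)$ tokens at $s$ exponentially stable (Theorem 3.1). Near a direction where parity fails, the growth of the weights in the earlier construction is unavoidable at a fixed relaxation time (Theorem 3.2).
- **One MLP attains all capacities.** For every real $V$ with distinct eigenvalues, one width-$d$ layer makes every eigendirection a sink up to its capacity (Theorem 4.1). No symmetry or sign assumption is needed. This also classifies finite sets that mix spectral and non-spectral targets (Corollary 4.2).
- **A limit law for Gaussian values.** We compute the asymptotic proportion of eigenlines with capacity at least $L$. It decreases from $1$ to $1-\log 2$ (Theorem 6.1).

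**Organization.** Section 2 defines the model and the capacity. Sections 3 and 4 state the obstruction and its converse, and Section 5 explains them on an example. Section 6 treats Gaussian matrices. Related work and proofs are in the appendices.

## 2 Background: Projected Dynamics and Capacity

Let $d\ge2$, $n=d-1$ and $\mathsf P_x=I-xx^\top$. We study the model of Anonymous (2026) on $(\mathbb S^{d-1})^L$, with a general feed-forward map $\Psi:\mathbb R^d\to\mathbb R^d$:

$$
\dot x_\ell=\mathsf P_{x_\ell}\Psi(\widehat x_\ell),\qquad
\widehat x_\ell=\mathsf P_{x_\ell}\sum_{j\le \ell}a_{\ell j}Vx_j,\qquad
a_{\ell j}=\frac{e^{\langle Qx_\ell,Kx_j\rangle}}{\sum_{i\le\ell}e^{\langle Qx_\ell,Kx_i\rangle}}. \tag{1}
$$

We call $\Psi$ *bias-free* if it is locally Lipschitz and $\Psi(0)=0$. The main example is $\Psi(h)=W_2\sigma(W_1h)$ with $\sigma=\mathrm{GELU}$. All matrix norms are operator norms.

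**Linearization.** For a unit vector $s$, write $s^{(L)}=(s,\dots,s)$ and

$$
H_s=\mathsf P_sVs,\qquad R_s=\mathsf P_sV|_{s^\perp},\qquad B_\ell=\ell^{-1}R_s-\langle s,Vs\rangle I .
$$

The direction $s$ is *non-spectral* if $H_s\neq0$. Use the coordinates $x_j=\sqrt{1-\|y_j\|^2}\,s+y_j$ with $y_j\perp s$. The weights in row $\ell$ sum to one and equal $1/\ell+O(\|y\|)$. Hence

$$
\widehat x_\ell=H_s+B_\ell y_\ell+\frac1\ell\sum_{j<\ell}R_sy_j-\langle H_s,y_\ell\rangle s+O(\|y\|^2). \tag{2}
$$

The state $s^{(L)}$ is an equilibrium exactly when $\Psi(H_s)=\gamma s$ for some $\gamma\in\mathbb R$. If $\Psi$ is $C^1$, its Jacobian $J_L$ is block lower triangular, with diagonal blocks

$$
A_\ell=MB_\ell-\mathsf P_sD\Psi(H_s)\,sH_s^\top-\gamma I,\qquad M=\mathsf P_sD\Psi(H_s)|_{s^\perp}. \tag{3}
$$

This is equation (45) of Anonymous (2026), and it does not involve $Q,K$. The equilibrium is a hyperbolic sink exactly when $A_1,\dots,A_L$ are Hurwitz, meaning that all their eigenvalues have negative real part.

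**Capacity.** Suppose $Vs=\lambda s$. The characteristic polynomial of $R_s$ is $\chi_s(z)=\det(zI-V)/(z-\lambda)$, so

$$
\det B_\ell=(-1/\ell)^n\chi_s(\ell\lambda). \tag{4}
$$

Define

$$
L_*(s)=\sup\{L\ge0:\ \chi_s(\lambda)\chi_s(\ell\lambda)>0\ \text{ for all integers }1\le\ell\le L\},
$$

where $L$ ranges over integers. If $\lambda\ne0$, list the ratios $\lambda'/\lambda$, where $\lambda'$ runs over the real roots of $\chi_s$ with multiplicity. Then $L\le L_*(s)$ is the **parity condition**:

> No ratio belongs to $\{1,\dots,L\}$, and each interval $(\ell,\ell+1)$ with $1\le \ell<L$ contains an even number of ratios.

A simple zero eigenvalue has infinite capacity.

## 3 Single-Direction Analysis: Parity Limits Every MLP

**Theorem 3.1** (Parity obstruction)**.** *Let $V,Q,K$ be real matrices, let $Vs=\lambda s$ with $\|s\|=1$, and let $\Psi$ be bias-free.*

*(i) If $s^{(L)}$ is locally exponentially stable, then $L\le L_*(s)$.*

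*(ii) Suppose that $\Psi$ is $C^2$, that $M$ is invertible, and that $\chi_s(\lambda)\chi_s(\ell\lambda)<0$ for some $\ell\le L$. Then the initial configurations converging to $s^{(L)}$ form a set of measure zero.*

For example, if $V$ has eigenvalues $\lambda_1>\dots>\lambda_d>0$, its second eigendirection has capacity $\lceil\lambda_1/\lambda_2\rceil-1$. The obstruction also affects nearby non-spectral directions.

**Theorem 3.2** (Cost of approaching a forbidden direction)**.** *Let $Ve=\lambda e$ with $\|e\|=1$, and suppose $\chi_e(\lambda)\chi_e(\ell\lambda)<0$ for some $\ell\le L$. There is a neighborhood $\mathcal U$ of $e$, independent of $\Psi,Q,K$, with the following property. If a bias-free $C^1$ map $\Psi$ with Lipschitz constant $\Lambda$ makes $s^{(L)}$ a hyperbolic sink for some $s\in\mathcal U$, then*

$$
\Lambda\tau\,\|H_s\|\ge\frac12,\qquad\text{where }\ \tau=\int_0^\infty\|e^{tJ_L}\|\,dt .
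$$

The construction of Anonymous (2026, Theorem 4.2) with $W_1=I$ has $\Lambda\le\|\sigma'\|_\infty/\|H_s\|$ and $J_L=-c_+I$, where $c_+\to1/2$ as $H_s\to0$. Thus the bound is sharp up to an absolute constant.

## 4 Simultaneous Analysis: One MLP Attains Every Capacity

**Theorem 4.1** (Simultaneous stabilization)**.** *Let $V\in\mathbb R^{d\times d}$ have $d$ distinct complex eigenvalues. Let $\sigma$ be $C^1$ with $\sigma(0)=0\ne\sigma'(0)$, and set $W_1=I$. There is one matrix $W_2\in\mathbb R^{d\times d}$ such that, for $\Psi(h)=W_2\sigma(W_1h)$, the state $s^{(L)}$ is a hyperbolic sink for every real unit eigenvector $s$, every finite $L\le L_*(s)$, and all $Q,K$.*

*If $V$ is invertible, there are $\kappa>0$ and a neighborhood of $(V,W_1,W_2)$ on which the continued eigendirections remain sinks for these same lengths, with $\operatorname{Re}\operatorname{spec}J_L\le-\kappa$. Both $\kappa$ and the neighborhood are independent of $s,L,Q,K$.*

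**Corollary 4.2** (Which sets of directions can be clusters)**.** *Let $V$ be as above, let $L\ge1$, and let $\mathcal S\subset\mathbb S^{d-1}$ be finite. Suppose that its $N$ non-spectral members have residuals $H_s$ that are distinct up to sign. The following are equivalent.*

1. *Some bias-free $\Psi$ makes $s^{(L)}$ locally exponentially stable for all $s\in\mathcal S$.*
2. *A bias-free GELU network with one hidden layer of width $2d+2N$ does so for all $Q,K$.*
3. *Every eigendirection in $\mathcal S$ has capacity at least $L$.*

**Remark 4.3** (Positions must be treated as integers)**.** Anonymous (2026) certifies all lengths by replacing $1/\ell$ with a continuous parameter $\alpha\in[0,1]$. At an eigendirection with a ratio $\lambda'/\lambda>1$, that family is singular at $\alpha=\lambda/\lambda'$. The certificate therefore covers at most two eigenlines. The other sinks of Theorem 4.1 exist because the sequence $1/\ell$ skips the unstable intervals.

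**Remark 4.4** (Biases)**.** A large output bias $\gamma s$ stabilizes the single direction $s$. But if two non-parallel eigendirections are both equilibria, then $\Psi(0)$ is parallel to both and vanishes. Theorem 3.1 thus also applies to every network with biases that has clusters on two eigenlines.

**Remark 4.5** (Role of the hypotheses)**.** For $V=\operatorname{diag}(3,3,2)$, the direction $e_3$ has infinite capacity, but $A_2=-A_1/2$. So Theorem 4.1 can fail for repeated eigenvalues.

Theorem 3.1(i) needs the exponential rate. For $\Psi(h)=\|h\|^2s$, the sum $\sum_\ell\langle x_\ell,s\rangle$ strictly increases away from equilibria. If $B_1,\dots,B_L$ are invertible, then (2) and induction on $\ell$ show that $s^{(L)}$ is an isolated equilibrium, so it is attracting.

## 5 Ideas behind the proof

At an eigendirection, (3) reduces to $A_\ell=MB_\ell$. Every real Hurwitz matrix of size $n$ has determinant of sign $(-1)^n$. Since $M$ does not depend on $\ell$, the sign of $\det B_\ell$ cannot change along a stable prefix. For nonsmooth networks, a Brouwer index replaces the sign of $\det M$.

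To see why parity can suffice, take $V=\operatorname{diag}(5,4,3)$. The capacities of $e_1,e_2,e_3$ are $\infty,1,\infty$. The last value arises because $4/3$ and $5/3$ both lie in $(1,2)$. Choose

$$
D\Psi(0)=\begin{pmatrix}-1&2&0\\-2&1&0\\0&0&1\end{pmatrix}.
$$

- At $e_1$, we have $\ell A_\ell=\operatorname{diag}(4-5\ell,\,3-5\ell)$, which is always Hurwitz.
- At $e_2$, we have $\ell A_\ell=\operatorname{diag}(4\ell-5,\,3-4\ell)$, which is Hurwitz only for $\ell=1$.
- At $e_3$, the matrix $\ell A_\ell$ has trace $-1$ and determinant $3(5-3\ell)(4-3\ell)$, which is positive at every integer.

The weakest eigendirection therefore holds any number of tokens, while the middle one cannot hold two.

For general $V$, we identify $\mathbb R^d$ with the polynomials of degree below $d$, and take $D\Psi(0)$ to lower degrees, as differentiation does. We write this operator as a sum of rank-one terms on widely separated scales. Stability then reduces to positivity of $n$ leading minors. Each minor turns out to be close either to $1$ or to a positive multiple of a Lagrange polynomial evaluated at $\ell\lambda$. When the real eigenvalues are ordered by decreasing modulus, all these Lagrange values have the sign of $\chi_s(\ell\lambda)/\chi_s(\lambda)$. A small correction handles $\ell\to\infty$ for positive and negative eigenvalues together.

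## 6 Gaussian Value Matrices

The simulations of Anonymous (2026, Section 6.1) use a nonsymmetric Gaussian value matrix. Such a matrix has distinct eigenvalues almost surely. Let $Z_{d,L}$ count its real eigenlines of capacity at least $L$. By Theorems 3.1 and 4.1, this is exactly the largest number of eigenlines that one bias-free MLP can exponentially stabilize at length $L$. The case $L=\infty$ means all finite lengths.

**Theorem 6.1** (Limiting distribution of capacities)**.** *Let $V$ have i.i.d. centered Gaussian entries of positive variance. For each $L\in\{1,2,\dots,\infty\}$, as $d\to\infty$ through even integers,*

$$
\mathbb E Z_{d,L}\sim f_L\sqrt{\frac{2d}{\pi}},\qquad f_L=\sum_{m\ge1}\frac{2^{-\min(m,L-1)}}{m(m+1)} .
$$

*In particular, $f_1=1$, $f_2=\frac12$, $f_3=\frac38$ and $f_\infty=1-\log2$.*

Adding a second token thus excludes half of the eigenlines on average, while about $30.7\%$ remain available at every length.

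## 7 Conclusion and Limitations

For a value matrix with distinct eigenvalues, parity is the only restriction on where a bias-free MLP can place an exponentially stable synchronized cluster. Although all eigendirections share one feed-forward Jacobian, stabilizing them together imposes no further condition.

**Limitations.** The results concern the composed single-head model (1), and do not transfer to models that add the MLP field to the attention field. Attraction is local, and we give no lower bound on basin sizes. The general construction can be badly conditioned, and we make no claim that training finds it. For repeated eigenvalues we prove only necessity.

# Appendix

## A Related Works

**Attention and feed-forward dynamics.** The closest work is Anonymous (2026), which supplies the model, the triangular linearization and the construction of non-spectral sinks from a radial output. Li and Altafini (2026) prove instability of consensus at non-principal eigenvectors in a discrete attention model. Yi (2026) shows that attention scores can hold later tokens away from the leading eigenvector while the first token stays on it.

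Additive feed-forward fields are studied by Álvarez-López et al. (2026), Mudarisov et al. (2026) and Maranzatto et al. (2026). The last of these steers tokens into an arbitrarily small neighborhood of any target. To our knowledge, neither the capacity nor its simultaneous attainment has been studied before.

**Stabilization theory.** The index of a stable equilibrium is classical (Krasnosel'skii and Zabreiko, 1984), as is stabilization by diagonal scaling (Fisher and Fuller, 1958). Lemmas B.1 and B.2 are versions of these results. Our condition resembles the parity interlacing property of Youla et al. (1974). The degree-lowering operator was suggested by Calogero's differentiation matrices (Calogero, 2001). The new step is to control the minors for all eigendirections and positions with one operator.

**Random matrices.** Tribe and Zaboronski (2014) use signs of the characteristic polynomial as spin variables and derive the local Pfaffian law of real eigenvalues from them. We need these signs at macroscopically separated points, and derive the required form in Lemma B.3.

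## B Main Theory

### B.1 Proofs of the obstruction theorems

*Proof of Theorem 3.1.* (i) Fix $\ell\le L$ and start all other tokens at $s$. The first $\ell-1$ tokens stay there. The coordinate $y=y_\ell$ therefore solves an autonomous Lipschitz equation $\dot y=G_\ell(y)$, whose origin is exponentially stable.

Put $g=\mathsf P_s\Psi|_{s^\perp}$. Since $H_s=0$ and $\Psi$ is bias-free, (2) gives

$$
G_\ell(y)=g(B_\ell y)+O(\|y\|^2).
$$

By Lemma B.1, $\|G_\ell(y)\|\ge c\|y\|$ near zero, and $G_\ell$ has index $(-1)^n$. Thus $\|g(B_\ell y)\|\ge c\|y\|/2$ near zero. It follows that $B_\ell$ is invertible and that zero is an isolated zero of $g$.

The straight homotopy between $G_\ell$ and $g\circ B_\ell$ does not vanish on small spheres. Hence

$$
(-1)^n=\operatorname{ind}(g,0)\,\operatorname{sgn}\det B_\ell .
$$

The map $g$ does not depend on $\ell$. By (4), the numbers $\chi_s(\lambda),\dots,\chi_s(L\lambda)$ are nonzero and have one sign.

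(ii) Here $\det A_1\det A_\ell=(\det M)^2\det B_1\det B_\ell<0$. One of the two monic characteristic polynomials is therefore negative at zero, so $J_L$ has a positive eigenvalue.

Apply the center-stable manifold theorem to the time-one map (Shub, 1987, Theorem III.7). All points whose forward orbits stay sufficiently near $s^{(L)}$ lie in a $C^1$ submanifold of positive codimension. The basin is contained in countably many diffeomorphic preimages of this submanifold, so it is null. ∎

*Proof of Theorem 3.2.* By (4) and continuity, choose $\mathcal U$ so that $\det B_1\det B_\ell<0$ for all $s\in\mathcal U$. In (3) we have $|\gamma|=\|\Psi(H_s)\|\le\Lambda\|H_s\|$. Therefore

$$
\|A_j-MB_j\|\le2\Lambda\|H_s\|\qquad(j\le L).
$$

The matrix $A_j^{-1}$ is a diagonal block of $J_L^{-1}=-\int_0^\infty e^{tJ_L}dt$, so $\|A_j^{-1}\|\le\tau$. If $2\Lambda\tau\|H_s\|<1$, the segment from $A_j$ to $MB_j$ consists of invertible matrices. Then $\det(MB_1)$ and $\det(MB_\ell)$ both have sign $(-1)^n$, contradicting the choice of $\mathcal U$. ∎

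### B.2 Proof of Theorem 4.1

List the nonreal eigenvalues first, as $\lambda_1,\dots,\lambda_m$. Order the real ones so that $|\lambda_{m+1}|\ge\dots\ge|\lambda_d|$. We may assume $m<d$. Throughout, $k>m$, and $s_k$ is a unit eigenvector for $\lambda_k$, with capacity $L_k\ge1$. The blocks at $s_k$ and $-s_k$ coincide, so we may choose the sign of $s_k$ freely.

We construct $W=D\Psi(0)$ and then take $W_2=W/\sigma'(0)$. By (3), the blocks at $s_k$ are $A^k(1/\ell)$, where

$$
A^k(\alpha)=\mathsf P_{s_k}W\mathsf P_{s_k}(\alpha V-\lambda_kI)\big|_{s_k^\perp}.
$$

If $\lambda_k\ne0$, let $\mathcal A_k$ be the closure of $\{1/\ell:1\le\ell\le L_k\}$. If $\lambda_k=0$, all blocks are positive multiples of $A^k(1)$, and we put $\mathcal A_k=\{1\}$. It suffices to make each $A^k$ Hurwitz on the compact set $\mathcal A_k$.

**Step 1: Lagrange polynomials.** For $\max(1,k-1)\le r\le n$, define

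$$
\mathcal L_{k,r}(z)=\prod_{i\le r+1,\ i\ne k}\frac{z-\lambda_i}{\lambda_k-\lambda_i}.
$$

This polynomial has degree $r$. It is real because the product includes every nonreal eigenvalue.

For $i>k$, we have $|\lambda_i|\le|\lambda_k|$ and $\lambda_i\neq\lambda_k$. Hence $(\ell\lambda_k-\lambda_i)/(\lambda_k-\lambda_i)>0$ for all $\ell\ge1$. It follows that $\mathcal L_{k,r}(\ell\lambda_k)$ has the sign of $\chi_{s_k}(\ell\lambda_k)/\chi_{s_k}(\lambda_k)$.

A polynomial that is positive on a set of positive integers has positive infimum there. So there is $\eta>0$, depending only on $V$, such that

$$
\mathcal L_{k,r}(\ell\lambda_k)\ge\eta\qquad\text{for all such }k,r\text{ and all }\ell\le L_k. \tag{5}
$$

**Step 2: a cyclic vector.** Fix $0<\theta\le1/3$ so small that

$$
\sum_{j\ge r+2}\theta^{j-k}|\mathcal L_{k,r}(\lambda_j)|\le\eta/4 \tag{6}
$$

for all $k,r$ in Step 1. This is possible because every exponent $j-k$ is positive.

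Take a real vector $\xi_0$ in the invariant subspace of the nonreal eigenvalues, with a nonzero component along each of their eigenvectors. If $m=0$, take $\xi_0=0$. Choose the signs of $s_{m+1},\dots,s_d$ successively so that

$$
\Big\langle s_k,\ \xi_0+\sum_{m<j<k}\theta^js_j\Big\rangle\ge0 .
$$

The vector $\xi=\xi_0+\sum_{j>m}\theta^js_j$ has a nonzero component along every eigenvector, and

$$
\langle s_k,\xi\rangle\ge\theta^k-\sum_{j>k}\theta^j\ge\theta^k/2. \tag{7}
$$

**Step 3: the feed-forward matrix.** Fix $1\le i\le n$. The vectors $\xi,V\xi,\dots,V^i\xi$, together with the $s_k$ for $k\ge i+2$, are linearly independent. Indeed, suppose $\deg p\le i$ and $p(V)\xi$ lies in the span of these $s_k$. Then $p$ vanishes at $\lambda_1,\dots,\lambda_{i+1}$, so $p=0$.

We can therefore choose $v_i\in\mathbb R^d$, depending affinely on $\delta\in[0,1]$, with

$$
\langle v_i,V^j\xi\rangle=\mathbf 1_{\{j=i\}}\quad(0\le j\le i),\qquad
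\langle v_i,s_k\rangle=\delta(\operatorname{sgn}\lambda_k)^i\quad(k\ge i+2). \tag{8}
$$

Here $\operatorname{sgn}0=0$. Set

$$
U=[\xi,V\xi,\dots,V^{n-1}\xi],\qquad Y=[v_1,\dots,v_n],\qquad \mathcal E=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^n),
$$

and define $W=-U\mathcal EY^\top$. We will fix $\delta$ first and $\varepsilon$ last.

Write $s=s_k$ and $\mathsf P=\mathsf P_s$. The operator $-A^k(\alpha)$ is the product of $\mathsf PU:\mathbb R^n\to s^\perp$ and $\mathcal EY^\top\mathsf P(\alpha V-\lambda_kI):s^\perp\to\mathbb R^n$. Reversing the factors preserves the characteristic polynomial. Also $\mathsf P(\alpha V-\lambda_kI)s=0$. Thus

$$
\operatorname{spec}A^k(\alpha)=\operatorname{spec}\big(-\mathcal EN_k(\alpha)\big),\qquad N_k(\alpha)=Y^\top\mathsf P(\alpha V-\lambda_kI)U. \tag{9}
$$

**Step 4: the leading minors.** Let $U_r,Y_r$ consist of the first $r$ columns of $U,Y$, and put

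$$
D_{k,r}(\mu)=\det\big(Y_r^\top\mathsf P(V-\mu I)U_r\big).
$$

The $r$th leading principal minor of $N_k(1/\ell)$ is $\ell^{-r}D_{k,r}(\ell\lambda_k)$. Its limit as $\ell\to\infty$ is the corresponding minor of $N_k(0)$.

By (8), the matrix $C=Y_r^\top(V-\mu I)U_r$ is upper triangular with unit diagonal. Since $\mathsf P=I-ss^\top$, the rank-one determinant formula gives

$$
D_{k,r}(\mu)=1-\langle s,w\rangle,\qquad w=(V-\mu I)U_rC^{-1}Y_r^\top s .
$$

The vector $w$ is the unique element of the range of $(V-\mu I)U_r$ satisfying $Y_r^\top w=Y_r^\top s$. That range is $\{q(V)\xi:\deg q\le r,\ q(\mu)=0\}$.

Now let $p$ be any real polynomial of degree at most $r$ with

$$
Y_r^\top p(V)\xi=Y_r^\top s. \tag{10}
$$

Since $Y_r^\top\xi=0$, uniqueness gives $w=p(V)\xi-p(\mu)\xi$. Therefore

$$
D_{k,r}(\mu)=1-\langle s,p(V)\xi\rangle+p(\mu)\langle s,\xi\rangle. \tag{11}
$$

**Step 5: positivity when $r\ge k-1$.** First take $\delta=0$ and $p=\theta^{-k}\mathcal L_{k,r}$. Then

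$$
p(V)\xi=s_k+\sum_{j\ge r+2}\theta^{j-k}\mathcal L_{k,r}(\lambda_j)s_j .
$$

By (8), $Y_r^\top$ annihilates the sum, so (10) holds. Equations (5), (6), (7) and (11) yield

$$
D_{k,r}(\ell\lambda_k)\ge\tfrac12\mathcal L_{k,r}(\ell\lambda_k)-\tfrac\eta4\ge\tfrac14\mathcal L_{k,r}(\ell\lambda_k)>0\qquad(\ell\le L_k).
$$

If $0\in\mathcal A_k$, then $\mathcal L_{k,r}(\ell\lambda_k)$ has exact degree $r$ in $\ell$ and is positive at all positive integers. Its leading coefficient is thus positive, and so is the minor at $\alpha=0$. The minor is therefore positive on all of $\mathcal A_k$. By compactness, this persists for small $\delta>0$.

**Step 6: positivity when $r\le k-2$.** Take $p=\delta q$ with $q(z)=\sum_{j=1}^rc_jz^j$. Condition (10) follows from

$$
\sum_{j=1}^r\langle v_i,V^j\xi\rangle c_j=(\operatorname{sgn}\lambda_k)^i\qquad(1\le i\le r).
$$

This system is upper triangular with unit diagonal. Its solution is bounded uniformly in $\delta\in[0,1]$, and $c_r=(\operatorname{sgn}\lambda_k)^r$.

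If $\lambda_k=0$, then $p=0$ and $D_{k,r}=1$. Otherwise, $q(\ell\lambda_k)$ has bounded coefficients in $\ell$ and leading coefficient $|\lambda_k|^r$. It is therefore bounded below for $\ell\ge1$, uniformly in $\delta$. By (7) and (11), there is a constant $c$ such that

$$
D_{k,r}(\ell\lambda_k)\ge1-c\delta,\qquad
\lim_{\ell\to\infty}\ell^{-r}D_{k,r}(\ell\lambda_k)=\delta|\lambda_k|^r\langle s_k,\xi\rangle .
$$

Both right-hand sides are positive for small $\delta>0$.

**Step 7: stability and robustness.** Fix $\delta>0$ small enough for all the finitely many pairs $(k,r)$. The matrices $N_k(\alpha)$ with $\alpha\in\mathcal A_k$ then form a compact set, and all their leading principal minors are positive. Lemma B.2 and (9) give one $\varepsilon>0$ for which every $A^k(\alpha)$ with $\alpha\in\mathcal A_k$ is Hurwitz.

If $V$ is invertible, $\mathcal A_k$ contains $1/\ell$ for every $\ell\le L_k$. Simple real eigenvalues and their unit eigenvectors continue continuously under perturbation, and the continued directions remain equilibria. In a continuous tangent frame, $A^k(\alpha)$ is continuous in $(V,W_1,W_2,\alpha)$. Compactness gives a common margin $\kappa$ on a common neighborhood. ∎

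### B.3 Proof of Corollary 4.2

Clearly 2 implies 1, and Theorem 3.1 shows that 1 implies 3. Assume 3, and let $W$ be the matrix from Appendix B.2, or zero if $V$ has no real eigenvalue. Let $r_1,\dots,r_N$ be the non-spectral targets. Choose $a\in\mathbb R^d$ so that the numbers $t_i=\langle a,H_{r_i}\rangle$ have distinct nonzero squares.

The function $g(t)=\mathrm{GELU}(t)-t/2=\frac t2\operatorname{erf}(t/\sqrt2)$ is even and entire. All its Taylor coefficients of positive even order are nonzero.

The $2N$ functionals $f\mapsto f(t_i)$ and $f\mapsto f'(t_i)$ are linearly independent on the span of the dilates $g(\omega\,\cdot)$. Indeed, expanding a linear relation in $\omega$ shows that it annihilates $t^2,t^4,\dots$. Hermite interpolation in the variable $t^2$ then forces it to be trivial.

Hence the span of some $2N$ dilates contains functions $f_i$ with $f_i(t_j)=\mathbf 1_{\{i=j\}}$ and $f_i'(t_j)=0$. Define

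$$
\Psi(h)=Wh+\sum_{i=1}^Nf_i(\langle a,h\rangle)\,(\gamma r_i-WH_{r_i}).
$$

This is a linear map plus $2N$ GELU neurons. The identity $\sigma(h)-\sigma(-h)=h$ realizes the linear map with $2d$ more neurons.

Since $D\Psi(0)=W$, the spectral targets are sinks. Moreover, $\Psi(H_{r_i})=\gamma r_i$ and $D\Psi(H_{r_i})=W$. By (3), each block at $r_i$ is $-\gamma I$ plus a matrix bounded independently of $\gamma$ and $\ell$. A large $\gamma$ makes all these blocks Hurwitz. ∎

### B.4 Proof of Theorem 6.1

Capacities are unchanged when $V$ is multiplied by a nonzero scalar, so take the entries to be $\mathcal N(0,1)$. Put $\rho=(2\pi)^{-1/2}$. We use three published facts.

**(G1)** The expected number of real eigenvalues is asymptotic to $2\rho\sqrt d$. For fixed $|u|<1$ and $h>0$, the expected number in $(u\sqrt d,u\sqrt d+h]$ tends to $\rho h$ (Edelman et al., 1994; Borodin and Sinclair, 2009).

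**(G2)** For every $u>1$, the spectral radius is below $u\sqrt d$ with probability tending to one (Geman, 1986).

**(G3)** Let $d$ be even, $\pi_{2j}(t)=t^{2j}$ and $\pi_{2j+1}(t)=t^{2j+1}-2jt^{2j-1}$. For bounded measurable $\psi:\mathbb R\to\mathbb R$,

$$
\mathbb E\prod_{\lambda\text{ real}}\psi(\lambda)=\frac{\operatorname{Pf}\Omega_\psi}{\operatorname{Pf}\Omega_1},
$$

where, for $0\le j,k<d$,

$$
(\Omega_\psi)_{jk}=\iint\psi(t)\psi(t')\operatorname{sgn}(t'-t)\,\pi_j(t)\pi_k(t')e^{-(t^2+t'^2)/2}\,dt\,dt'+\Gamma_{jk}.
$$

The skew matrix $\Gamma$ does not depend on $\psi$ (Sinclair, 2007). The matrix $\Omega_1$ is block diagonal, with blocks $2\sqrt{2\pi}\,(2j)!\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ for $0\le j<d/2$ (Forrester and Nagao, 2007).

Let $S(x)=(-1)^{\#\{\text{real eigenvalues}>x\}}$. Call a real eigenvalue *good* if its eigenline has capacity at least $L$, and *bad* otherwise.

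**Step 1: one short interval.** Fix $m\ge1$, $u\in(\frac1{m+1},\frac1m)$ and a small $h>0$. Put $x=u\sqrt d$. For $\ell\le m$, let $n_\ell$ count the eigenvalues in $I_\ell=(\ell x,\ell(x+h)]$. The implied constants below depend only on $m$.

By Lemma B.3, the parities of $n_1,\dots,n_m$ and the signs $S_\ell=S(\ell(x+h))$ become mutually independent as $d\to\infty$. The signs become uniform, and

$$
\mathbb P(n_\ell\text{ odd})\longrightarrow\tfrac12\operatorname{erf}(\ell h/\sqrt2)=\rho\ell h+O(h^3).
$$

Since $\mathbf 1_{\{n_\ell\ge2\}}\le n_\ell-\mathbf 1_{\{n_\ell\text{ odd}\}}$, (G1) gives $\limsup_d\mathbb P(n_\ell\ge2)=O(h^3)$. By (G2), with probability tending to one no real eigenvalue is at least $(m+1)x$.

Consider the event that $n_1$ is odd and $n_2,\dots,n_m$ are even. Its limiting probability is $\rho h+O(h^2)$. Outside the exceptional events just bounded, $I_1$ then contains exactly one eigenvalue $\lambda$, and $I_2,\dots,I_m$ contain none. For its eigenvector $s$, the signs of $\chi_s(\lambda),\chi_s(2\lambda),\dots$ are

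$$
S_1,\dots,S_m,1,1,\dots
$$

For independent uniform signs, the first $L$ terms of this sequence agree with probability $q_m=2^{-\min(m,L-1)}$. Consequently,

$$
\liminf_d\mathbb P(I_1\text{ contains a good eigenvalue})\ge\rho hq_m-O(h^2).
$$

The same bound holds for bad eigenvalues, with $1-q_m$ in place of $q_m$.

**Step 2: integration.** If $Z^+$ counts the positive good eigenvalues, then

$$
hZ^+\ge\int_0^{\sqrt d}\mathbf 1_{\{(x,x+h]\text{ contains a good eigenvalue}\}}\,dx .
$$

Take expectations, restrict to $u=x/\sqrt d>1/(m_0+1)$, and apply Fatou's lemma. Letting $h\to0$ and then $m_0\to\infty$ gives

$$
\liminf_d \frac{\mathbb EZ^+}{\sqrt d}\ge\rho\sum_{m\ge1}\frac{q_m}{m(m+1)}=\rho f_L .
$$

The symmetry $V\mapsto-V$ gives the same bound for negative eigenvalues. After division by $\sqrt d$, the expected good and bad counts thus have lower limits at least $2\rho f_L$ and $2\rho(1-f_L)$. Their sum tends to $2\rho$ by (G1), so both bounds are limits. Finally,

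$$
f_\infty=\sum_{m\ge1}2^{-m}\Big(\frac1m-\frac1{m+1}\Big)=\log2-(2\log2-1)=1-\log2.\qquad∎
$$

### B.5 Technical Lemmas

**Lemma B.1** (Index of an exponentially stable zero)**.** *Let $G$ be Lipschitz near $0\in\mathbb R^n$, and let $0$ be locally exponentially stable for $\dot y=G(y)$. Then $\|G(y)\|\ge c\|y\|$ near zero for some $c>0$, and $\operatorname{ind}(G,0)=(-1)^n$.*

*Proof.* Let $\varphi_t$ be the flow and $C$ a Lipschitz constant. Choose $T$ with $\|\varphi_T(y)\|\le\|y\|/2$ for all small $y$. Grönwall's inequality gives

$$
\|y\|/2\le\|\varphi_T(y)-y\|\le Te^{CT}\|G(y)\|,
$$

which is the lower bound.

The maps $(\varphi_t(y)-y)/t$ for $0<t\le T$ extend continuously to $G$ at $t=0$. They do not vanish on a small sphere, because no nearby nonzero point is periodic. At $t=T$, the map is homotopic to $-y$ along straight segments without zeros on that sphere. Its degree is therefore $(-1)^n$. ∎

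**Lemma B.2** (Uniform diagonal scaling)**.** *Let $\mathcal N$ be a compact set of real $n\times n$ matrices with positive leading principal minors. For all sufficiently small $\varepsilon>0$ and every $N\in\mathcal N$, the matrix $\operatorname{diag}(\varepsilon,\dots,\varepsilon^n)N$ has $n$ positive eigenvalues.*

*Proof.* Let $\Delta_r$ be the leading minors of $N$, with $\Delta_0=1$. Uniformly on $\mathcal N$, the characteristic polynomial is

$$
\sum_{r=0}^n(-1)^r\varepsilon^{r(r+1)/2}\big(\Delta_r+O(\varepsilon)\big)z^{n-r}.
$$

At $z=\varepsilon^{j+1/2}$, with $0\le j\le n$, the exponent of $\varepsilon$ in term $r$ is $(r-j)^2/2$ plus a quantity independent of $r$. Term $j$ dominates, so the polynomial has sign $(-1)^j$. These $n$ sign changes give $n$ positive roots. ∎

**Lemma B.3** (Distant signs are independent)**.** *In the setting of Appendix B.4, fix $0<u_1<\dots<u_m<1$ and $h_1,\dots,h_m>0$. The pairs $\big(S(u_i\sqrt d),S(u_i\sqrt d+h_i)\big)$ converge jointly in law to independent pairs of mean-zero signs. The $i$th pair has correlation $1-\operatorname{erf}(h_i/\sqrt2)$.*

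*Proof.* Put $S(\infty)=1$, and take $0<x_1<\dots<x_{2k}\le\infty$. Define

$$
\Sigma_{ij}=\operatorname{sgn}(j-i),\qquad b_i(t)=\operatorname{sgn}(x_i-t),\qquad \psi(t)=\prod_ib_i(t).
$$

Then $\prod_{\lambda\text{ real}}\psi(\lambda)=\prod_iS(x_i)$ almost surely.

For an even number of distinct points, $\operatorname{Pf}[\operatorname{sgn}(t_j-t_i)]=\prod_{i<j}\operatorname{sgn}(t_j-t_i)$. Apply this to $(x_1,\dots,x_{2k},t,t')$ and take a Schur complement. Since $\operatorname{Pf}\Sigma=1$, we obtain

$$
\psi(t)\psi(t')\operatorname{sgn}(t'-t)=\operatorname{sgn}(t'-t)+b(t)^\top\Sigma^{-1}b(t').
$$

Hence $\Omega_\psi=\Omega_1+F^\top\Sigma^{-1}F$, where $F_{ij}=\int b_i(t)\pi_j(t)e^{-t^2/2}dt$. Explicitly,

$$
F_{i,2j}=2\int_0^{x_i}t^{2j}e^{-t^2/2}dt,\qquad F_{i,2j+1}=-2x_i^{2j}e^{-x_i^2/2}.
$$

Evaluate the Pfaffian of $\left(\begin{smallmatrix}\Sigma&F\\-F^\top&\Omega_1\end{smallmatrix}\right)$ by each of its two Schur complements. With (G3), this gives

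$$
\mathbb E\prod_iS(x_i)=\operatorname{Pf}\big(\Sigma+F\Omega_1^{-1}F^\top\big). \tag{12}
$$

For $i<i'$, the $(i,i')$ entry of this matrix is $C_d(x_i,x_{i'})$, where

$$
C_d(x,y)=1-\sum_{0\le j<d/2}\big(T_j(x,y)-T_j(y,x)\big),\qquad
T_j(x,y)=\sqrt{\frac2\pi}\,\frac{x^{2j}e^{-x^2/2}}{(2j)!}\int_0^yt^{2j}e^{-t^2/2}dt .
$$

Summing the series for $\cosh(xt)$ shows that

$$
\sum_{j\ge0}T_j(x,y)=\frac12\operatorname{erf}\Big(\frac{y-x}{\sqrt2}\Big)+\frac12\operatorname{erf}\Big(\frac{y+x}{\sqrt2}\Big).
$$

To bound the omitted terms, fix $u<1$, and let $0\le x\le u\sqrt d$ and $j\ge d/2$. Put $p_j=e^{-x^2/2}(x^2/2)^j/j!$. Extending the integral to infinity gives $T_j(x,y)\le p_j$.

Next, $y^{2j}e^{-y^2/2}\le2^jj!$ and $\binom{2j}{j}\ge4^j/(2j+1)$. Also $t^{2j}e^{-t^2/2}$ increases on $[0,x]$. Together these give $T_j(y,x)\le x(2j+1)p_j$.

The $p_j$ are Poisson probabilities with mean at most $u^2d/2$. Both bounds therefore have exponentially small sums over $j\ge d/2$. Uniformly for $0\le x\le u\sqrt d$ and $x<y\le\infty$,

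$$
C_d(x,y)=1-\operatorname{erf}\big((y-x)/\sqrt2\big)+o(1).
$$

Now apply (12) to any subset of the $2m$ points in the statement, appending $\infty$ if its size is odd. Entries joining different pairs, or joining a point to $\infty$, tend to zero. The moment therefore tends to zero if some pair contributes exactly one point. Otherwise it tends to the product of $1-\operatorname{erf}(h_i/\sqrt2)$ over the selected pairs. These moments determine the stated law. ∎
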